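# Bounded Degree Suffices: The Optimal Cost of Edge Removal in Attractive Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge removal is a classical way to simplify a graphical model, but its known error bounds grow with the total weight of the removed edges. We determine its worst-case cost in attractive Ising models when the local fields may be adjusted in return. Every such model on $N$ nodes has a subgraph of maximum degree $k$ that, with the original couplings and new fields, approximates the model to within $(5\log k+3)N/k$ in Kullback-Leibler divergence. The same subgraph determines the log-partition function to this accuracy. We assume nothing about the graph, the coupling strengths, or the fields, and the rate is optimal. We also analyze removal rules that use only the couplings, derive degree-free error bounds for the Bethe approximation, and show that the main result fails for general models.

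## 1 INTRODUCTION

Belief propagation (BP) and the associated Bethe approximation are exact on trees and can be unreliable on graphs with many loops. This suggests simplifying the graph before inference.

Leisenberger et al. (2022) observed that removing edges, weakest first, can improve BP on dense graphs. They proved that one removal changes the Bethe log-partition function by less than the coupling strength of the edge. They asked which and how many edges should be removed, and proposed to compensate for the removal through the local potentials.

Edge-by-edge estimates cannot answer these questions. A dense graph has of order $N^2$ edges, while its entropy is at most $N\log 2$. The summed estimates therefore become vacuous long before the graph is sparse.

In this work, we answer both questions for compensated edge removal in attractive models. All errors are measured against the exact distribution.

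(i) *How many edges must be kept?* For an error of $\varepsilon$ per node, maximum degree $O(\varepsilon^{-1}\log\varepsilon^{-1})$ always suffices. This order is necessary even for the average degree.

(ii) *Which edges?* All edges of strength at most $\delta$ can be removed at a total cost of at most $N\sqrt\delta$, however many there are. Yet no rule that ignores the fields can always reach a linear number of edges. The performance of the best such rule is governed by Ruzsa-Szemerédi graphs.

(iii) *What does it take to repair the Bethe approximation?* It suffices to treat one bounded-degree subgraph exactly. If all couplings are small, no repair is needed, whatever the degrees are.

The upper bounds rest on one observation. Optimal compensating fields must be stable under perturbation, and in an attractive model this stability limits the number of edges that are both strong and correlated.

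Sec. 2 gives the background. Sec. 3 develops our tools and states the main results, and Sec. 4 gives lower bounds. Sec. 5 concludes. Proofs are in Appendix A, and the published results that we use are stated in Appendix B.

## 2 BACKGROUND

### 2.1 PROBABILISTIC GRAPHICAL MODELS

Let $(\mathbf X,\mathbf E)$ be a graph with nodes $\mathbf X=\{1,\dots,N\}$. The Ising model with couplings $J$ and fields $\theta$ is

$$P_{J,\theta}(x)=\frac1{\mathcal Z(J,\theta)}\exp\Big(\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\theta\cdot x\Big),\qquad x\in\{\pm1\}^N .$$

We write $P$ and $\mathcal Z$ for the given model and its partition function. The model is *attractive* if all $J_{ij}\ge0$, and *unidirectional* if in addition all fields have the same sign. Except in Sec. 4.2, $P$ is attractive with arbitrary fields.

We identify edge weights with symmetric matrices that vanish off $\mathbf E$. Sums over edges $e=(i,j)$ count each edge once. For $H\subseteq\mathbf E$, the matrix $J^H$ equals $J$ on $H$ and zero elsewhere.

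A distribution $Q$ has mean vector $m$, covariance matrix $C$, variances $v_i=1-m_i^2$, and entropy $\mathcal S(Q)$. Logarithms are natural. The Wasserstein distance $W(Q,P)$ is the least value of $\mathbb E\|x-x'\|_1$ over couplings of $Q$ and $P$. It bounds the total $l^1$-error of the singleton marginals.

### 2.2 BETHE APPROXIMATION

BP fixed points are stationary points of the Bethe free energy (Yedidia et al., 2005). Each edge contributes to this function through the *Bethe free energy difference* of Leisenberger et al. (2022),

$$\Delta\mathcal F_B^{(i,j)}=-J_{ij}\,\mathbb E_{\tilde P_{ij}}[x_ix_j]+I(\tilde P_{ij}),$$

where $\tilde P_{ij}$ is a pairwise pseudo-marginal and $I$ is its mutual information.

We may also treat a set $H$ of edges exactly. Define

$$-\log\mathcal Z_B^H=\min\Big\{-\mathbb E_Q\Big[\sum_{(i,j)\in H}J_{ij}x_ix_j+\theta\cdot x\Big]-\mathcal S(Q)+\sum_{(i,j)\notin H}\Delta\mathcal F_B^{(i,j)}\Big\}.\tag{1}$$

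The minimum is over distributions $Q$ and tables $\tilde P_{ij}$ that have the same singleton marginals as $Q$. This is the Bethe approximation of the factor graph in which the fields and the edges of $H$ form a single factor. If $H$ is empty or a forest, then $\mathcal Z_B^H$ is the usual Bethe partition function $\mathcal Z_B$.

### 2.3 RELATED WORK

Simplification by edge removal goes back to Chow and Liu (1968) and Kjærulff (1994). Choi and Darwiche (2008) delete edges, compensate for them, and then recover some of them. Our compensation is that of structured mean field (Saul and Jordan, 1996). These works do not bound the number of edges that a given accuracy requires.

Cut and spectral sparsifiers (Batson et al., 2012) reweight the edges and preserve cut energies up to a relative error. Feng et al. (2026) contract highly connected parts of zero-field ferromagnets to speed up sampling. We keep all nodes and the original couplings, allow arbitrary fields, and obtain an additive error that does not depend on the energy scale.

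Removing *all* edges gives the naive mean-field approximation. For couplings of either sign, its error is $O((N\|J\|_F)^{2/3})$ (Jain et al., 2019) and $O(\sqrt N\|J\|_F)$ (Augeri, 2019). Eldan (2018) gives bounds in Schatten norms, using a decomposition that satisfies an averaged relative of our Lemma 1(b). All of these bounds need a small norm of $J$, whereas our main theorem needs no condition on its size.

For hard constraints, the container method of Kleitman and Winston (1982) covers the independent sets of a graph by few sets that induce low-degree subgraphs. Theorem 1 has the same rate and can be viewed as a counterpart for soft attractive interactions, with a different proof. The matrix step in Lemma 2 is a case of a Hadamard-product inequality of Audenaert (2010). Theorem 3 is modeled on the link between matching covers and Ruzsa-Szemerédi graphs found by Goel et al. (2012).

## 3 THEORETICAL ANALYSIS

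### 3.1 PROBLEM SPECIFICATION

Suppose that we keep the edges $H\subseteq\mathbf E$ with their couplings and choose new fields. The resulting *loss* is

$$\mathcal L(H)=\inf_{\theta'}\ \mathrm{KL}\big(P_{J^H,\theta'}\,\|\,P\big).$$

This is the gap in the variational lower bound on $\log\mathcal Z$ that the pruned model provides. We seek the best tradeoff between $\mathcal L(H)$ and the sparsity of $H$.

### 3.2 THE COST OF PARTIAL REMOVAL

Our main idea is to remove edges gradually. Let $K$ satisfy $0\le K\le J$ entrywise, and think of $K_e$ as the part of $J_e$ that is handed over to the fields. Define

$$G_K(Q)=\mathrm{KL}(Q\|P)+\sum_eK_e\,C_e(Q),\qquad D(K)=\min_QG_K(Q).$$

The minimum is over all distributions on $\{\pm1\}^N$, and it is attained by compactness. We abbreviate $D_H=D(J-J^H)$. In Lemmas 1 to 5, $Q$ is any minimizer of $G_K$, and $m$, $C$, $v$ refer to $Q$.

**Lemma 1.**

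*(a) $Q=P_{J-K,\,\theta+Km}$. In particular $Q$ is attractive, so $C\ge0$ entrywise. Moreover,*

$$D(K)=\log\mathcal Z-\Big(\log\mathcal Z(J-K,\theta+Km)-\sum_{(i,j)\in\mathbf E}K_{ij}m_im_j\Big).\tag{2}$$

*(b) $C-CKC$ is positive semidefinite.*

*(c) For $0\le K'\le J$, we have $D(K')\le D(K)+\sum_e(K'_e-K_e)C_e$.*

For $K=J-J^H$, part (a) says that the minimizer is a pruned model in which each removed edge $(i,j)$ adds $J_{ij}m_j$ to the field at $i$. It also gives $\mathcal L(H)\le D_H$. By (2), $D_H$ is exactly the error of the associated estimate of $\log\mathcal Z$. Thus $D_H$ controls both errors.

We define the *score* of an edge as $s_{ij}=\sqrt{K_{ij}C_{ij}}$, and put $r_i=\sum_js_{ij}$. The following inequality is the key to our results.

**Lemma 2.** *(a) $\sum_ir_i^2\le N$. (b) For every node $i$, $\sum_jK_{ij}^2v_iv_j\le1$.*

It first implies that small amounts can be removed from all edges at once.

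**Lemma 3.** *If $K_e\le\delta$ for all $e$, then $D(K)\le N\sqrt\delta$.*

For edge weights $w\ge0$ and an integer $b\ge1$, we define an edge set $\mathrm{GREEDY}(w,b)$. Scan the edges by decreasing weight, and keep an edge if both endpoints have fewer than $b$ kept edges so far. The result has maximum degree at most $b$. Outside this set, doubling $K$ is cheap:

**Lemma 4.** *If $M=\mathrm{GREEDY}(s,b)$, then $\sum_{e\notin M}K_eC_e\le N/(4b)$.*

Very strong edges are handled by clamping nodes that are almost deterministic. Let $h(v)=\frac v2(1+\log\frac2v)$. On $(0,1]$ this function is increasing and satisfies $h(v)\le\sqrt v$.

**Lemma 5.**

*(a) Let $F\subseteq\mathbf X$. If every edge $e\notin H$ has $K_e=J_e$ or an endpoint in $F$, then $D_H\le D(K)+\sum_{i\in F}h(v_i)$.*

*(b) Let $T\ge1$. If $K_e\ge\min(J_e,T)$ for all $e\notin H$, then $D_H\le D(K)+Nh(1/T)$.*

The last two lemmas connect these quantities to the Bethe approximation and to the marginals.

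**Lemma 6.** *For every $H$,*

$$\max\Big(0,\ D_H-\tfrac12\sum_{e\notin H}J_e^2\Big)\le\log\frac{\mathcal Z}{\mathcal Z_B^H}\le D_H .$$

**Lemma 7.** *For $u>0$, let $\Omega_\theta(u)=\sum_i\big(m_i(P_{J,\theta+u\mathbf 1})-m_i(P_{J,\theta-u\mathbf 1})\big)$. Let $Q$ be any distribution, and let $m^B$ be the mean vector of a global minimizer of the Bethe free energy. Then*

$$W(Q,P)\le\Omega_\theta(u)+\frac{\mathrm{KL}(Q\|P)}u,\qquad\|m^B-m(P)\|_1\le\Omega_\theta(u)+\frac{\log(\mathcal Z/\mathcal Z_B)}u .$$

### 3.3 MAIN RESULTS

We begin with the number of edges. Throughout, let

$$\varepsilon_k=\frac{5\log k+3}{k}.$$

**Theorem 1.** *For every attractive model and every integer $k\ge1$, there is a set $H\subseteq\mathbf E$ of maximum degree at most $k$ such that*

$$\mathcal L(H)\le D_H\le\varepsilon_kN .$$

Theorem 5 shows that this is optimal up to a constant factor, including the logarithm. The subgraph is selected by the scores, so it depends on the fields. We next consider two explicit rules that need only a sorted list of the couplings. The first is the weakest-first criterion of Leisenberger et al. (2022), and the second is a node-wise version of it.

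**Theorem 2.**

*(a) If $J_e\le\delta$ for all $e\notin H$, then $D_H\le N\sqrt\delta$.*

*(b) Let $\omega=\big(\sum_i|\theta_i|-|\sum_i\theta_i|\big)/N$. The set $H=\mathrm{GREEDY}(J,k)$ satisfies*

$$D_H\le4(1+\log k)\sqrt{\frac{1+\omega}k}\;N .$$

For unidirectional models we have $\omega=0$. In general, some dependence on the fields is unavoidable. Let $\mathrm{OB}(N,\varepsilon)$ be the least integer such that every attractive $J$ on $N$ nodes has a set $H$ of at most this size with $\mathcal L(H)\le\varepsilon N$ for *all* $\theta$.

A matching is *induced* if no other edge joins two of its nodes. Let $\mathrm{RS}(N,r)$ be the largest number of edges in an $N$-node graph whose edges can be partitioned into induced matchings of size $r$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le1$,*

$$\tfrac12\,\mathrm{RS}\big(N,\lceil c_1\varepsilon N\rceil\big)\le\mathrm{OB}(N,\varepsilon)\le\mathrm{RS}\big(N,\lceil c_2\varepsilon^9N\rceil\big).$$

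*For each sufficiently small fixed $\varepsilon$, it follows that $N^{1+\Omega(1/\log\log N)}\le\mathrm{OB}(N,\varepsilon)=o(N^2)$.*

We now turn to marginals. Where several phases coexist, a model with small loss may capture only one of them. A small random change of the fields removes this obstruction, and then the entire joint distribution is approximated. Let

$$d_k(\theta)=\frac1N\inf W\big(P_{J^H,\theta'},P_{J,\theta}\big),$$

where the infimum is over all $\theta'$ and all $H$ of maximum degree at most $k$.

**Theorem 4.** *Let $a>0$, and let $y$ be one of the following random vectors:*

*(a) $y=t\mathbf 1$, with $t$ uniform on an interval of length $a$;*

*(b) $y=ax+\sqrt a\,g$, with $x\sim P$ and $g$ an independent standard Gaussian vector.*

*Then $\mathbb E\,d_k(\theta+y)\le4\sqrt{\varepsilon_k/a}$.*

Case (b) is the decomposition by stochastic localization (Eldan, 2018). There $P_{J,\theta+y}$ is the law of $x$ given $y$, so $P=\mathbb E\,P_{J,\theta+y}$, and the mutual information of $x$ and $y$ is at most $aN/2$. Hence *every* attractive model is a low-information mixture whose components are, on average, close to bounded-degree submodels.

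Finally, we state the consequences for the Bethe approximation.

**Corollary 1.** *Consider any attractive model.*

*(a) Some $H$ of maximum degree at most $k$ satisfies $0\le\log(\mathcal Z/\mathcal Z_B^H)\le\varepsilon_kN$.*

*(b) If all couplings outside some forest are at most $\delta$, then $\log(\mathcal Z/\mathcal Z_B)\le N\sqrt\delta$.*

*(c) If all couplings are at most $\delta\le\frac12$, then $\log(\mathcal Z/\mathcal Z_B)\le D_\emptyset\le20N\delta\log(1/\delta)$.*

Here $D_\emptyset$ is the naive mean-field error. On $d$-regular graphs with attractive couplings of order $1/d$, part (c) improves the bound $O(N/\sqrt d)$ of Augeri (2019) to $O(N\log d/d)$. Lemma 7 turns (b) and (c) into bounds for the Bethe marginals.

## 4 EXTREMAL EXAMPLES

We now examine the limits of these results on explicit models.

### 4.1 ATTRACTIVE MODELS

Critical cliques show that Theorem 1 and Corollary 1(a) have the right order.

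**Theorem 5.** *Let $N$ be a multiple of $n=8k$. Take $N/n$ disjoint cliques of size $n$, with couplings $1/n$ and zero fields. Every $H$ with at most $kN/2$ edges satisfies*

$$\min\Big(\mathcal L(H),\ \log\frac{\mathcal Z}{\mathcal Z_B^H}\Big)\ge\frac{\log(8k)-10}{64k}\,N .$$

The choice $H=\emptyset$ shows that Corollary 1(c) also has the right order. If strong edges are present, removing the weak ones can cost more, and Theorem 2(a) is tight.

**Proposition 1.** *Let $\delta=1/n^2$, and let $N$ be a multiple of $2n$. There is an attractive model in which $H=\{e:J_e>\delta\}$ has $\mathcal L(H)\ge cN\sqrt\delta$, where $c>0$ is an absolute constant.*

### 4.2 GENERAL MODELS

With couplings of both signs, quadratically many edges may be needed even though all couplings tend to zero.

**Theorem 6.** *There is a constant $\gamma>0$ with the following property. For $N=2n$, with $n$ a power of two, there is a model with couplings $\pm n^{-1/2}$ in which every $H$ with at most $\gamma n^2$ edges has $\mathcal L(H)\ge N/16$.*

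## 5 CONCLUSION

We have shown that pruning an attractive model to degree $k$, with compensation through the fields, costs $\Theta(\log k/k)$ per node in the worst case. The same rate describes the error of the Bethe approximation when a subgraph of degree $k$ is treated exactly.

Our results have two limitations. First, they are structural. The rules of Theorem 2 select their edges in near-linear time, but we do not give an efficient algorithm for the subgraph of Theorem 1 or for the compensating fields. Second, we do not explain the gains that Leisenberger et al. (2022) observed for removal *without* compensation.

## APPENDIX A – PROOFS

We first record two standard consequences of the FKG inequality (Fact 1) for an attractive model with couplings $B$. Since $C\ge0$, means increase with the fields. Hence $\mathbb E[x_i\mid x_F]$ is increasing in $x_F$ for every node set $F$. Moreover,

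$$C_{ij}\le\sum_lB_{il}C_{lj}\qquad(i\ne j).\tag{3}$$

To see this, let $z$ be the field at $i$ plus $\sum_lB_{il}x_l$. Conditioning on all variables except $x_i$ gives $C_{ij}=\mathrm{Cov}(\tanh z,x_j)$. This is at most $\mathrm{Cov}(z,x_j)$, because $z-\tanh z$ is an increasing function of $x$.

We will also use the expanded form

$$G_K(Q)=\log\mathcal Z-\mathcal S(Q)-\mathbb E_Q\big[\tfrac12x^\top(J-K)x+\theta\cdot x\big]-\tfrac12m^\top Km .\tag{4}$$

**PROOF OF LEMMA 1.** (a) Put $R=P_{J-K,\theta+Km}$, and let $c$ be the right-hand side of (2). By (4), every distribution $Q'$ with mean $m'$ satisfies

$$G_K(Q')=c+\mathrm{KL}(Q'\|R)-\tfrac12(m'-m)^\top K(m'-m).\tag{5}$$

Take $Q'=(1-t)Q+tR$. Convexity of the divergence gives

$$G_K(Q')-G_K(Q)\le-t\,\mathrm{KL}(Q\|R)+O(t^2).$$

Minimality forces $Q=R$, and then $D(K)=c$.

(b) By (5) and minimality, $\mathrm{KL}(Q'\|Q)\ge\frac12(m'-m)^\top K(m'-m)$ for all $Q'$. Take $Q'\propto Q\exp(t\,y\cdot x)$ for any vector $y$. Then $\mathrm{KL}(Q'\|Q)=\frac{t^2}2y^\top Cy+O(t^3)$ and $m'-m=tCy+O(t^2)$. Letting $t\to0$ yields $y^\top Cy\ge y^\top CKCy$.

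(c) This is the inequality $D(K')\le G_{K'}(Q)$. □

**PROOF OF LEMMA 2.** Since $Q$ has full support, $C$ is positive definite. The matrix $A=KC$ is similar to $C^{1/2}KC^{1/2}$, so by Lemma 1(b) its eigenvalues are real and at most $1$. As $A$ is entrywise nonnegative, its spectral radius is an eigenvalue by the Perron-Frobenius theorem. The spectral radius is therefore at most $1$.

Fix $\lambda>1$. The vector $\phi=\sum_{t\ge0}\lambda^{-t}A^t\mathbf 1$ is finite and positive, and $A\phi\le\lambda\phi$.

(a) The Cauchy-Schwarz and AM-GM inequalities give

$$\sum_js_{ij}s_{jl}=\sum_j\sqrt{K_{ij}C_{jl}}\sqrt{K_{lj}C_{ji}}\le\sqrt{A_{il}A_{li}}\le\frac12\Big(A_{il}\frac{\phi_l}{\phi_i}+A_{li}\frac{\phi_i}{\phi_l}\Big).$$

Summing over $i$ and $l$ yields $\sum_jr_j^2\le\sum_i(A\phi)_i/\phi_i\le\lambda N$. Now let $\lambda\downarrow1$.

(b) We have $A_{ij}\ge K_{ij}v_j$. Hence $\sum_jK_{ij}^2v_iv_j\le(A^2)_{ii}\le(A^2\phi)_i/\phi_i\le\lambda^2$. Again let $\lambda\downarrow1$. □

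**PROOF OF LEMMA 3.** The function $g(t)=D(tK)$ is Lipschitz on $[0,1]$, since covariances are bounded, and $g(0)=0$. Fix $t\in(0,1)$ and a minimizer for $tK$. Its scores satisfy $s_e\le\sqrt{t\delta}$. By Lemma 2(a) and Cauchy-Schwarz, $\sum_es_e=\frac12\sum_ir_i\le N/2$. Wherever $g$ is differentiable, Lemma 1(c) therefore gives

$$g'(t)\le\sum_eK_eC_e=\frac1t\sum_es_e^2\le\frac{N\sqrt\delta}{2\sqrt t}.$$

Integrating over $(0,1)$ proves the claim. □

**PROOF OF LEMMA 4.** Let $\tau_i$ be the smallest kept weight at $i$ if $i$ ends with $b$ kept edges, and let $\tau_i=0$ otherwise. Each rejected edge $e$ has an endpoint $i$ that was already full when $e$ was scanned, so $s_e\le\tau_i$. Charge $e$ to such an endpoint.

The scores charged to $i$ sum to at most $r_i-b\tau_i$. Their squares thus sum to at most $\tau_i(r_i-b\tau_i)\le r_i^2/(4b)$. Summing over $i$ and applying Lemma 2(a) completes the proof. □

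**PROOF OF LEMMA 5.** (a) Let $Q^z$ be $Q$ conditioned on $x_F=z$, with $z$ drawn from the marginal $Q_F$. Then

$$\mathbb E_z\,\mathrm{KL}(Q^z\|P)=\mathrm{KL}(Q\|P)+\mathcal S(Q_F).$$

Edges that touch $F$ have covariance zero under $Q^z$. For any other edge,

$$\mathbb E_z\,C_{ij}(Q^z)=C_{ij}-\mathrm{Cov}\big(\mathbb E[x_i\mid x_F],\mathbb E[x_j\mid x_F]\big)\le C_{ij},$$

since both conditional means are increasing. Using the hypothesis and $C\ge0$, we obtain

$$D_H\le\mathbb E_z\,G_{J-J^H}(Q^z)\le D(K)+\mathcal S(Q_F).$$

The less likely value of $x_i$ has probability $p\le v_i/2$. Hence $x_i$ has entropy at most $p(1+\log\frac1p)\le h(v_i)$, and subadditivity of entropy gives the claim.

(b) If $e=(i,j)\notin H$ and $K_e<J_e$, then $K_e\ge T$. By Lemma 2(b), $v_iv_j\le T^{-2}$. So (a) applies with $F=\{i:v_i\le1/T\}$. □

**PROOF OF LEMMA 6.** Fact 2 gives $\mathcal Z_B^H\le\mathcal Z$. If all tables $\tilde P_{ij}$ are products, then by (4) the objective in (1) equals $G_{J-J^H}(Q)-\log\mathcal Z$. This gives the upper bound.

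A table with covariance $\kappa$ has $l^1$-distance $|\kappa|$ from the product of its marginals. By Pinsker's inequality, using it in place of the product changes the objective by $-J_e\kappa+I\ge-J_e\kappa+\kappa^2/2\ge-J_e^2/2$. This gives the remaining bound. □

**PROOF OF LEMMA 7.** Let $f$ be $1$-Lipschitz for the $l^1$-norm, and put $\sigma(x)=\sum_ix_i$. Both functions $g_\pm=(\sigma\pm f)/2$ are increasing. Let $P_\pm=P_{J,\theta\pm u\mathbf 1}$, and let $P^t\propto P\exp(tf)$ for $0\le t\le u$.

The density of $P^t$ with respect to $P_+$ is decreasing, and its density with respect to $P_-$ is increasing. By Fact 1, every increasing $g$ therefore satisfies $\mathbb E_{P_-}g\le\mathbb E_{P^t}g\le\mathbb E_{P_+}g$. Since $f=g_+-g_-$ and $P^0=P$,

$$\mathbb E_{P^t}f-\mathbb E_Pf\le(\mathbb E_{P_+}-\mathbb E_{P_-})(g_++g_-)=\Omega_\theta(u).$$

Integration over $t\in[0,u]$ gives

$$\log\mathbb E_P\exp(uf)\le u\,\mathbb E_Pf+u\,\Omega_\theta(u).\tag{6}$$

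By the Gibbs variational principle, the left side is at least $u\,\mathbb E_Qf-\mathrm{KL}(Q\|P)$. Kantorovich duality now yields the first claim.

For the second claim, take $f=y\cdot x$ with $y\in\{\pm1\}^N$. By Fact 2, the left side of (6) is at least

$$\log\mathcal Z_B(J,\theta+uy)-\log\mathcal Z\ \ge\ u\,y\cdot m^B-\log(\mathcal Z/\mathcal Z_B).$$

Maximizing over $y$ completes the proof. □

**PROOF OF THEOREM 1.** Put $b=\lceil k/2\rceil$ and $\ell=\lceil3\log_2k\rceil$. Start with $K^0_e=\min(J_e,k^{-2})$. By Lemma 3, $D(K^0)\le N/k$.

For $t=1,\dots,2\ell$, take a minimizer for $K^{t-1}$ with scores $s$, and let $M_t=\mathrm{GREEDY}(s,b)$. Set

$$K^t_e=\begin{cases}K_e^{t-1},&e\in M_t,\\ \min(J_e,2K_e^{t-1}),&e\notin M_t.\end{cases}$$

Lemmas 1(c) and 4 give $D(K^t)\le D(K^{t-1})+N/(2k)$. Hence $D(K^{2\ell})\le(1+\ell)N/k$.

Let $H$ consist of the edges that lie in more than $\ell$ of the sets $M_t$. A node of degree $d$ in $H$ satisfies $d(\ell+1)\le2\ell b$, so $d\le2b-1\le k$.

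Every edge outside $H$ underwent the doubling step at least $\ell$ times. Since $2^\ell k^{-2}\ge k$, it satisfies $K_e^{2\ell}\ge\min(J_e,k)$. Lemma 5(b) with $T=k$ now gives

$$D_H\le\frac Nk\Big(1+\ell+\frac{1+\log(2k)}2\Big)\le\frac{5\log k+3}k\,N .\qquad\square$$

**PROOF OF THEOREM 2.** Part (a) is Lemma 3 with $K=J-J^H$.

For (b), define the thresholds $\tau_i$ of $\mathrm{GREEDY}(J,k)$ as in the proof of Lemma 4. For $a>0$, put

$$t_i=\min(\tau_i,a),\qquad K^a_{ij}=\min\big(J_{ij},\max(t_i,t_j)\big).$$

Rejected edges have $K_e^a=\min(J_e,a)$. The kept edges ensure that $\sum_jK^a_{ij}\ge kt_i$. We also have $K^a\le K^{2a}\le2K^a$.

Take a minimizer for $K^a$. Use (4) to compare it with the better of the point masses at $\mathbf 1$ and $-\mathbf 1$. This gives

$$\sum_{(i,j)\in\mathbf E}K^a_{ij}(1-m_im_j)\le N\log2+\omega N .$$

Since $1-m_im_j\ge(v_i+v_j)/2$, it follows that $\sum_it_iv_i\le2(1+\omega)N/k$.

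Next, $C_{ij}\le\mathbb E|x_i-m_i|=v_i$. Each edge therefore has an endpoint $i$ with $s_e\le\sqrt{t_iv_i}$. By Lemma 1(c), Cauchy-Schwarz, and Lemma 2(a),

$$D(K^{2a})-D(K^a)\le\sum_es_e^2\le\sum_ir_i\sqrt{t_iv_i}\le N\sqrt{2(1+\omega)/k}.$$

Start at $a=1/k$, where Lemma 3 applies. Double $a$ a total of $\lceil\frac32\log_2k\rceil$ times, and then use Lemma 5(b) with $T=\sqrt k$. We obtain

$$D_H\le\frac N{\sqrt k}\Big(1+\big\lceil\tfrac32\log_2k\big\rceil\sqrt{2(1+\omega)}+\frac{1+\log(2\sqrt k)}2\Big),$$

which is at most the stated bound. □

**PROOF OF THEOREM 3.** *Upper bound.* Let $\delta=\varepsilon^2/9$, $c_2=1/(2\cdot3^9)$, and $r=\lceil c_2\varepsilon^9N\rceil$. Call an edge *strong* if $J_e>\delta$. In the graph of strong edges, choose a maximal family of edge-disjoint induced matchings of size $r$, and let $H$ be their union. Then $|H|\le\mathrm{RS}(N,r)$, and $H$ does not depend on $\theta$.

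Fix $\theta$, put $K_e=\min(J_e,\delta)$, and take a minimizer. Lemma 3 gives $D(K)\le\varepsilon N/3$. The set $F_1=\{i:v_i\le\delta\}$ satisfies $\sum_{i\in F_1}h(v_i)\le\varepsilon N/3$. By Lemma 2(b), the strong edges among the nodes outside $F_1$ form a graph of maximum degree at most $\delta^{-4}$.

In this graph, choose a maximal induced matching $M$ among those that use no edge of $H$. Maximality of the family defining $H$ gives $|M|\le r-1$. Let $F_2$ be the set of neighbors, in this graph, of the nodes of $M$. It includes the nodes of $M$, and

$$|F_2|\le2(r-1)\delta^{-4}\le\varepsilon N/3 .$$

By maximality of $M$, every strong edge outside $H$ touches $F_1\cup F_2$. Since $h\le1$, Lemma 5(a) gives $\mathcal L(H)\le D_H\le\varepsilon N$.

*Lower bound.* Let $\pi(x_1,x_2)\propto\exp(x_1x_2)$. Let $c_0>0$ be the minimum of $\mathrm{KL}(\nu\|\pi)$ over product distributions $\nu$. Put $c_1=4/c_0$ and $r=\lceil c_1\varepsilon N\rceil$. Take a graph attaining $\mathrm{RS}(N,r)$, with all couplings equal to $1$.

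Suppose that $H$ contains fewer than half of the edges. Then one of the induced matchings, say $M$, has $r'>r/2$ edges outside $H$. Let $U$ be the set of nodes not covered by $M$. Set $\theta_i=\Lambda$ on $U$. For $i\notin U$, let $\theta_i$ be minus the number of neighbors of $i$ in $U$. Let $\mathcal A$ be the event that $x_i=1$ for all $i\in U$.

Given $\mathcal A$, the pairs of $M$ are independent under $P$, each with law $\pi$. Under any $Q=P_{J^H,\theta'}$ they are also conditionally independent, and $r'$ of them have product laws. If $Q(\mathcal A)\ge\frac12$, the chain rule gives $\mathrm{KL}(Q\|P)\ge c_0r'/2>\varepsilon N$. Otherwise, data processing gives

$$\mathrm{KL}(Q\|P)\ge-\tfrac12\log(1-P(\mathcal A))-\log2,$$

which tends to infinity with $\Lambda$. Hence $\mathcal L(H)>\varepsilon N$ for large $\Lambda$.

The last statement of the theorem follows from Fact 4. □

**PROOF OF THEOREM 4.** By Theorem 1 and Lemma 7,

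$$d_k(\theta+y)\le\Omega_{\theta+y}(u)/N+\varepsilon_k/u .$$

It suffices to show $\mathbb E\,\Omega_{\theta+y}(u)\le4uN/a$ and then to choose $u=\frac12\sqrt{a\varepsilon_k}$.

(a) The total magnetization increases from $-N$ to $N$ as $t$ runs over $\mathbb R$. Hence $\int_{\mathbb R}\Omega_{\theta+t\mathbf 1}(u)\,dt=4uN$, which gives the claim.

(b) The density of $y$ is $p(y)\propto\exp(-\|y\|_2^2/2a)\,\mathcal Z(J,\theta+y)$. Put $\psi(t)=\log\mathcal Z(J,\theta+y+t\mathbf 1)$. By Jensen's inequality, $\mathbb E\log\big(p(y\pm t\mathbf 1)/p(y)\big)\le0$. Adding the inequalities for the two signs gives

$$\mathbb E[\psi(t)+\psi(-t)-2\psi(0)]\le t^2N/a .$$

Since $\psi$ is convex,

$$\Omega_{\theta+y}(u)=\psi'(u)-\psi'(-u)\le\frac{\psi(2u)+\psi(-2u)-2\psi(0)}u .$$

The claim follows with $t=2u$. □

**PROOF OF COROLLARY 1.** Parts (a) and (b) follow from Lemma 6 together with Theorems 1 and 2(a), respectively.

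For (c), apply Theorem 1 with $k=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. The row sums of $J^H$ are then at most $\frac12$. Let $\kappa$ be the largest off-diagonal covariance of a minimizer for $J-J^H$. By (3), $\kappa\le\delta+\kappa/2$, so $\kappa\le2\delta$. Lemma 1(c) gives

$$D_\emptyset\le D_H+2\delta\sum_{e\in H}J_e\le4\delta\Big(5\log\frac1{2\delta}+3\Big)N+\frac{\delta N}2\le20N\delta\log\frac1\delta .$$

Lemma 6 with $H=\emptyset$ completes the proof. □

**PROOF OF THEOREM 5.** We may assume $\log n>10$. At least half of the cliques contain at most $kn=n^2/8$ edges of $H$. Fix such a clique, and let $B$ be its block of $J^H$. Then $\|B\|_{\rm op}\le\|B\|_F\le\frac12$.

Let $Q$ be the model on this clique with couplings $B$ and any fields. By (3), $C\le\mathrm{Id}+BC$ entrywise, and iterating gives $C\le(\mathrm{Id}-B)^{-1}$ entrywise. Hence $\mathrm{Var}_Q(\sum_ix_i)\le2n$.

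Let $Y=n^{-1/2}\sum_ix_i+g$, where $g$ is an independent standard Gaussian. Under $Q$, the variance of $Y$ is at most $3$. Its differential entropy is therefore at most $\frac12(1+\log6\pi)<2$.

Under $P$, the density of $Y$ is proportional to $\exp(-y^2/2)\cosh(y/\sqrt n)^n$. We use the bounds

$$t^2/2-t^4/12\le\log\cosh t\le t^2/2.\tag{7}$$

They show that this function lies between $\exp(-y^4/12n)$ and $1$. Its integral is at least $2n^{1/4}\exp(-1/12)\ge n^{1/4}$, so the density is at most $n^{-1/4}$. By data processing, the divergence on this clique is at least $\frac14\log n-2$.

Divergences add over the cliques, so

$$\mathcal L(H)\ge\frac N{2n}\Big(\frac14\log n-2\Big)=\frac{\log(8k)-8}{64k}\,N .$$

Finally, $\frac12\sum_eJ_e^2\le N/(32k)$. Lemma 6 and $D_H\ge\mathcal L(H)$ give the bound for $\mathcal Z_B^H$. □

**PROOF OF PROPOSITION 1.** Take zero fields and $N/(2n)$ disjoint blocks. Each block consists of two paths on $n$ nodes with couplings $\Lambda>1$, joined by all $n^2$ cross edges with coupling $\delta$.

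In a block, pick one node from each path. As $\Lambda\to\infty$, their joint law under $P$ tends to the positive distribution $\pi$ from the proof of Theorem 3. Under every model on $H$, they are independent. For large $\Lambda$, data processing therefore gives a divergence of at least $c_0/2$ per block. Hence $\mathcal L(H)\ge c_0N\sqrt\delta/4$. □

**PROOF OF THEOREM 6.** Let $U$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, that is, a normalized Hadamard matrix. Let $P(x,z)\propto\exp(x^\top Uz)$, and let $\mu$ be uniform on $\{\pm1\}^n$. Under $\mu$, each $(U^\top x)_j$ has second moment $1$ and fourth moment at most $3$. Jensen's inequality and (7) give

$$\log\mathcal Z-N\log2\ge\sum_j\mathbb E_\mu\log\cosh (U^\top x)_j\ge n/4 .$$

Let $B$ be the restriction of $U$ to $H$, so that $\|B\|_F^2\le\gamma n$. Under any pruned model $Q$, the coordinates of $z$ are independent given $x$. Their mean is $f(x)=\tanh(\theta''+B^\top x)$, where $\theta''$ denotes the fields on $z$. By Pinsker's inequality in each coordinate, this conditional law has divergence at least $\|f(x)\|_2^2/2$ from $\mu$. The chain rule and the Gibbs variational principle then yield

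$$\mathrm{KL}(Q\|P)\ge\frac n4-\log\mathbb E_\mu\exp\big(x^\top Uf(x)-\tfrac12\|f(x)\|_2^2\big).\tag{8}$$

The set $\{B^\top x\}$ has Gaussian width $\mathbb E\|Bg\|_1\le\sqrt n\|B\|_F\le n\sqrt\gamma$. Put $a=1/32$. By Fact 3, and since $\tanh$ is $1$-Lipschitz, the range of $f$ has an $a\sqrt n$-net in $[-1,1]^n$ of size at most $\exp(c\gamma n/a^2)$.

Replacing $f(x)$ by a nearest net point changes the exponent in (8) by at most $2an$. Each fixed net point $f_0$ satisfies $\mathbb E_\mu\exp(x^\top Uf_0-\frac12\|f_0\|_2^2)\le1$, by (7) and orthogonality. Summing over the net gives

$$\mathrm{KL}(Q\|P)\ge n/4-2an-c\gamma n/a^2 .$$

For sufficiently small $\gamma$, this is at least $n/8=N/16$. □

## APPENDIX B – RESULTS FROM RELATED WORK

**Fact 1** (Fortuin et al., 1971). *In an attractive Ising model with arbitrary fields, any two coordinatewise increasing functions have nonnegative covariance.*

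**Fact 2** (Ruozzi, 2012). *If all variables of a factor graph are binary and all factors are log-supermodular, then its Bethe partition function is at most its partition function.*

Products of attractive Ising potentials and singleton potentials are log-supermodular, so Fact 2 applies to (1).

**Fact 3** (Sudakov's inequality; see Vershynin, 2018). *Let $T\subset\mathbb R^n$ be finite, with Gaussian width $w=\mathbb E\max_{t\in T}g\cdot t$. For every $\rho>0$, $T$ contains a Euclidean $\rho$-net of size at most $\exp(cw^2/\rho^2)$, where $c$ is an absolute constant.*

**Fact 4** (Ruzsa and Szemerédi, 1978; Fischer et al., 2002). *For each fixed $\alpha>0$, $\mathrm{RS}(N,\lceil\alpha N\rceil)=o(N^2)$. For each sufficiently small fixed $\alpha>0$, $\mathrm{RS}(N,\lceil\alpha N\rceil)\ge N^{1+\Omega(1/\log\log N)}$.*
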